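# Functional Learning via Corrected Least Squares: The Asymptotic Minimax Cost of Unknown Feedback under Persistent Excitation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of a coefficient function from $k$ measurements whose inputs are produced by unknown feedback. Least squares is known to have squared error $O(k^{-1}\log k)$ when the function lies in the span of the interpolation functions and all windows of a fixed length are exciting. For a corrected least squares estimate we remove the span condition and allow windows of length $o(k/\log k)$. We assume sub-Gaussian noise, regressors of bounded average power, and two-sided excitation of a working space that approximates the function uniformly to order $k^{-1/2}$. The estimate then converges almost surely to the best mean square coefficients, with squared error $O(k^{-1}\log\log k)$.

We also determine the asymptotic minimax risk for a weighted integral of the function, for Gaussian noise and at least two bounded regressors. Suppose the function is a combination of $N$ rectangular pulses, excited at levels between $\alpha$ and $\beta$ in each of $M$ windows of length $S\gg N$. Put

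$$M_*=\frac{\log N}{2\log[(\beta+\alpha)/(\beta-\alpha)]}.$$

As $N\to\infty$ with $M/M_*\to\kappa$, the risk is asymptotic to $\sigma^2/[\alpha S(M-M_*)]$ if $\kappa>1$, and equals $k^{-1}N^{1-\kappa+o(1)}$ if $\kappa<1$. The same formulas hold, with $k^{d/(2s+d)}$ in place of $N$, for Hölder functions of $d$ variables and smoothness $s>d/2$, when a sufficiently fine piecewise polynomial space is excited.

## 1 Introduction

Perkins, Mareels and Moore [1] consider the signal model

$$y_i=\phi_i'\Theta(x_i)+w_i. \tag{1.1}$$

When $\phi_i$ consists of past inputs and outputs, this is an ARX model with coefficients scheduled by $x_i$. They represent $\Theta$ as $\sum_{j=1}^nK_j(x)q_j$ and estimate the coefficients by recursive least squares. Their Theorem 4.2 gives squared error $O(k^{-1}\log k)$ almost surely under two hypotheses. The function must be *reconstructable*, meaning that the representation is exact. Also, every window of some fixed length must be exciting.

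Without reconstructability the natural target is the coefficient vector $Q^*$ of the best $L^2$ approximation. Least squares need not converge to it, because it weights each region by the frequency of visits. One can enlarge the representation, but then the windows must lengthen, as observed in [1]. Moreover, feedback biases each coefficient, and these biases can add up.

Later theory leaves this difficulty in place. In fixed dimension the logarithmic rate follows from Lai and Wei [2], and the iterated logarithm rate under persistent excitation is classical. Self-normalized bounds [3], including the recent refinement [4], contain a log-determinant which can be proportional to the dimension even under persistent excitation. Lattimore [5] and Hu and Simchi-Levi [6] show that arbitrary sequential designs do carry a substantial price. Better results for a single coefficient are available when few regressors are adaptive [7], or when the feedback has a specified linear form [8]. Integrals of a regression function have been treated for independent inputs [9], and for adaptive experiments with known sampling probabilities [10]. Here the feedback is arbitrary and unknown, subject to excitation and size conditions.

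The first idea of this paper is that excitation in successive windows allows the feedback bias to be removed geometrically, at almost no cost in variance. This gives an error bound whose leading term is free of the dimension (Theorem 3.1). It also extends the rate statement of [1, Theorem 4.2] to functions that are not reconstructable (Theorem 3.2). The correction has the form introduced by Deshpande, Mackey, Syrgkanis and Taddy [11] and developed in [12]. Our weights combine the time reversal of [13] with the averaging of [14].

The second idea is that no estimator can remove the bias at a faster geometric rate. Theorem 4.1 gives matching upper and lower bounds: to first order, unknown feedback costs exactly $M_*$ windows of data. The closest qualitative precedent is Chamberlain's observation [15] that feedback can destroy identification of mean coefficients in short panels. Inputs at which two hypotheses predict the same output are familiar from incomplete learning [16]. We know of no earlier determination of the threshold or of the risk.

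Section 2 collects background results. Section 3 gives the algorithm and its convergence, and Section 4 the minimax theorem. Section 5 has examples, and Section 6 concludes.

## 2 Preliminary Definitions and Theorems

### 2.1 Function Representation

Let $\Gamma=[0,1)^d$, and let $\Theta:\Gamma\to\mathbb R^p$ be square integrable. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the $L^2(\Gamma)$ norm.

The interpolation functions $K=(K_1,\dots,K_n)'$ are allowable in the sense of [1] if their Gram matrix is positive definite. After a linear change we may assume $\int KK'\,dx=I$. The best mean square coefficients are then

$$Q^*=\int_\Gamma K(x)\otimes\Theta(x)\,dx.$$

For a unit vector $u$, the number $u'Q^*$ has the form

$$T(\Theta)=\int_\Gamma g(x)'\Theta(x)\,dx,\qquad \|g\|_2=1. \tag{2.1}$$

**Definition 2.1** A *working space* $\mathcal S$ is a finite dimensional space of scalar functions on $\Gamma$, with an $L^2$-orthonormal basis arranged as a vector $\Psi$.

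For $N$ a power of $2^d$, divide $\Gamma$ into $N$ congruent cubes. Let $\mathcal P_N^s$ consist of the functions that are polynomials of degree less than $s$ on each cube. Thus $\mathcal P_N^1$ is spanned by rectangular pulses. For $\mathcal P^s_N$, both the dimension and $\sup|\Psi|^2$ are $O(N)$.

A Hölder function of smoothness $s$ has bounded derivatives up to order $\lceil s\rceil-1$, the highest being Hölder continuous with exponent $s+1-\lceil s\rceil$. By Taylor's theorem it lies within $O(N^{-s/d})$ of $\mathcal P_N^s$ in the supremum norm, uniformly over a Hölder ball.

### 2.2 Three Inequalities

Let $w_i$ be adapted to a filtration $(\mathcal F_i)$, with

$$E[e^{tw_i}\mid\mathcal F_{i-1}]\le e^{\sigma^2t^2/2}\qquad(t\in\mathbb R). \tag{2.2}$$

**Theorem 2.1**

(a) Let $c_i$ be $\mathcal F_{i-1}$-measurable and put $\xi=\sum_{i\le k}c_iw_i$. Then

$$P\Big(|\xi|\ge z,\ \sum c_i^2\le V\Big)\le2e^{-z^2/(2\sigma^2V)}.$$

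If $\sum c_i^2\le V$ almost surely, then $E\xi^2\le\sigma^2V$.

(b) Let $X_i$ be symmetric $D\times D$ martingale differences with $\|X_i\|\le R$. Suppose the sum of their conditional second moments has norm at most $V$. Then

$$P\Big(\Big\|\sum X_i\Big\|\ge z\Big)\le2D\exp\Big(-\frac{z^2}{2V+2Rz/3}\Big).$$

(c) Let an observation have a positive density which is continuously differentiable in $t\in[-t_0,t_0]$, with Fisher information at most $\mathcal I$. Give $t$ the prior density $t_0^{-1}\cos^2(\pi t/2t_0)$. Then every estimator satisfies

$$E(\hat t-t)^2\ge(\mathcal I+\pi^2/t_0^2)^{-1}.$$

**Proof** Part (a) follows from the exponential supermartingale and the orthogonality of martingale differences. Part (b) is the matrix Freedman inequality [17]. Part (c) is the van Trees inequality [18]. □

## 3 Corrected Least Squares

### 3.1 The Signal Model

An *experiment* is a process satisfying (1.1) and (2.2), in which $(x_i,\phi_i)\in\Gamma\times\mathbb R^p$ is $\mathcal F_{i-1}$-measurable.

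Fix a working space $\mathcal S$ and put $\Phi_i=\Psi(x_i)\otimes\phi_i$. Let $\Theta^\circ\in\mathcal S^p$ have coefficient vector $\vartheta^\circ$ and satisfy $\sup|\Theta-\Theta^\circ|\le\varepsilon$. Then

$$y_i=\Phi_i'\vartheta^\circ+e_i+w_i,\qquad |e_i|\le\varepsilon|\phi_i|.$$

### 3.2 Excitation over Windows

Divide $k=MS$ measurements into consecutive windows $I_1,\dots,I_M$ of length $S$.

**Definition 3.1** The data are *$(\alpha,\beta)$-exciting* for $\mathcal S$, where $0<\alpha<\beta$, if

$$\alpha\|u\|_2^2\le\frac1S\sum_{i\in I_j}(\phi_i'u(x_i))^2\le\beta\|u\|_2^2\qquad(u\in\mathcal S^p,\ j\le M). \tag{3.1}$$

Equivalently, $V_j=S^{-1}\sum_{i\in I_j}\Phi_i\Phi_i'$ lies between $\alpha I$ and $\beta I$. This is the excitation condition of [1], imposed only on disjoint windows. It passes to subspaces of $\mathcal S$.

Let $\hat\Theta$ be the least squares estimate in $\mathcal S^p$, taken with least norm if it is not unique. Under (3.1), the map from outputs to least squares coefficients has norm at most $(\alpha k)^{-1/2}$. Hence

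$$\|\hat\Theta-\Theta^\circ\|_2^2\le\frac1{\alpha k}\sum_i(e_i+w_i)^2. \tag{3.2}$$

The noise part of the error is also at most $|\sum\Phi_iw_i|/(\alpha k)$. If (3.1) holds almost surely, Theorem 2.1(a), applied to each coordinate, therefore gives

$$E\|\hat\Theta-\Theta^\circ\|_2^2\le\frac{2\sigma^2\beta p\dim\mathcal S}{\alpha^2k}+\frac{2\varepsilon^2}{\alpha k}E\sum_i|\phi_i|^2. \tag{3.3}$$

### 3.3 Recursive Algorithm

Choose an integer $1\le J\le M$ and gains $\eta,\bar\eta>0$. Put $\eta_j=\eta$ for $j\le J$ and $\eta_j=\bar\eta$ for $j>J$. Starting from $R_0=0$, compute

$$A_j=R_{j-1}+\frac{1_{\{j\le J\}}}{J}I,\qquad W_i=\frac{\eta_j}{S}A_j\Phi_i\quad(i\in I_j),\qquad R_j=A_j(I-\eta_jV_j). \tag{3.4}$$

Let $\hat\Theta\in\mathcal S^p$ be a preliminary estimate with coefficients $\hat\vartheta$. It may use all the data. The *corrected estimate* $\tilde\Theta$ has coefficients

$$\tilde\vartheta=\sum_{i\le k}W_iy_i+R_M\hat\vartheta. \tag{3.5}$$

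**Theorem 3.1** Let $\eta\le1/\beta$ and $\bar\eta\le2/(\alpha+\beta)$, and put

$$\mathcal V=\frac1{\alpha SJ}\Big(1+\eta\beta+\frac1{J\eta^2\alpha^2}\Big).$$

For each functional (2.1) there are $\mathcal F_{i-1}$-measurable scalars $c_i$ such that, on the event (3.1), $\sum c_i^2\le\mathcal V$ and

$$|T(\tilde\Theta)-T(\Theta)|\le\Big|\sum_ic_iw_i\Big|+\varepsilon\Big(1+\sqrt{\mathcal V\textstyle\sum_i|\phi_i|^2}\Big)+(1-\bar\eta\alpha)^{M-J}\|\hat\Theta-\Theta^\circ\|_2. \tag{3.6}$$

**Proof** By (3.4), $\sum_{i\in I_j}W_i\Phi_i'=A_j-R_j$. Summing over $j$ gives $\sum_iW_i\Phi_i'=I-R_M$, so

$$\tilde\vartheta-\vartheta^\circ=\sum_iW_i(w_i+e_i)+R_M(\hat\vartheta-\vartheta^\circ). \tag{3.7}$$

Put $v=\int\Psi\otimes g\,dx$ and $c_i=v'W_i$. Bessel's inequality gives $|v|\le1$. Since $A_j$ depends only on earlier windows, $c_i$ is $\mathcal F_{i-1}$-measurable.

Assume (3.1). The conditions on the gains imply $\|I-\eta_jV_j\|\le1-\eta_j\alpha$. Thus $\|R_J\|\le1$ and

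$$\|R_M\|\le(1-\bar\eta\alpha)^{M-J}.$$

Write $a_j=A_j'v$ and $r_j=R_j'v=(I-\eta_jV_j)a_j$. Since $V_j^2\le\beta V_j$,

$$\sum_{i\in I_j}c_i^2=\frac{\eta_j^2}{S}a_j'V_ja_j\le\frac{\eta_j}{S(2-\eta_j\beta)}\big(|a_j|^2-|r_j|^2\big). \tag{3.8}$$

For $j\le J$ we have $a_j=r_{j-1}+v/J$. A geometric sum gives $|a_j|\le1/(J\eta\alpha)$. Also $|a_j|^2-|r_{j-1}|^2\le2|a_j|/J$. Telescoping yields

$$\sum_{j\le J}(|a_j|^2-|r_j|^2)\le\frac2{J\eta\alpha}.$$

By (3.8), the first $J$ windows contribute to $\sum c_i^2$ at most

$$\frac{2}{(2-\eta\beta)\alpha SJ}\le\frac{1+\eta\beta}{\alpha SJ}.$$

For $j>J$ we have $a_j=r_{j-1}$ and $2-\bar\eta\beta\ge\bar\eta\alpha$. These windows contribute at most $|r_J|^2/(\alpha S)$, and $|r_J|\le1/(J\eta\alpha)$. Hence $\sum c_i^2\le\mathcal V$.

Now multiply (3.7) by $v'$, apply Cauchy–Schwarz to $\sum c_ie_i$, and use $|T(\Theta^\circ)-T(\Theta)|\le\varepsilon$. □

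### 3.4 Convergence without Reconstructability

Choose deterministic working spaces $\mathcal S_k$ and integers $M_k$ with

$$M_k/\log k\to\infty,\qquad M_k/k\to0.$$

At a large horizon $k$, apply (3.5) to the first $MS$ measurements, with the least squares preliminary estimate and

$$M=M_k,\qquad S=\lfloor k/M\rfloor,\qquad \eta=\bar\eta=(M^{-1}\log k)^{1/3},\qquad J=M-\lfloor\eta M\rfloor.$$

No excitation constants enter these choices. At the horizons $k_l=\lceil e^{l/\log l}\rceil$ set $\tilde Q_k=\int K\otimes\tilde\Theta\,dx$, and hold this value until the next horizon. Let $\alpha_k$ and $\beta_k$ be the smallest and largest eigenvalues occurring among $V_1,\dots,V_M$.

**Theorem 3.2** Suppose there are $\Theta_k^\circ\in\mathcal S_k^p$ with $\sup|\Theta-\Theta_k^\circ|\le\varepsilon_k$. Almost surely on the event

$$\alpha_\infty:=\liminf\alpha_k>0,\qquad\limsup\beta_k<\infty,\qquad\varepsilon_k^2\Big(k+\sum_{i\le k}|\phi_i|^2\Big)=O(1), \tag{3.9}$$

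we have

$$\limsup_{k\to\infty}\frac{k\,|\tilde Q_k-Q^*|^2}{2\log\log k}\le\frac{\sigma^2}{\alpha_\infty}. \tag{3.10}$$

**Proof** Fix rationals $0<\alpha<\beta$ and $\delta>0$, and a vector $u$ from a countable dense subset of the unit sphere. For large $k$, Theorem 3.1 applies to the functional $u'Q^*$. Since $\eta\to0$, $J\eta^2\to\infty$ and $SJ\sim k$, we have $\mathcal V\sim1/(\alpha k)$.

At horizon $k_l$, Theorem 2.1(a) bounds by $2l^{-1-\delta}$ the probability that (3.1) holds and

$$\Big|\sum c_iw_i\Big|^2>2(1+\delta)\sigma^2\mathcal V\log l.$$

Almost surely this happens only finitely often, simultaneously for all our choices of $\alpha,\beta,\delta,u$.

On (3.9), take $\alpha<\alpha_\infty$ and $\beta>\limsup\beta_k$. Then (3.1) holds at all large horizons, and the second term of (3.6) is $O(k^{-1/2})$.

By (2.2) and the Borel–Cantelli lemma, $w_i^2=O(\log i)$. So (3.2) gives $\|\hat\Theta-\Theta_k^\circ\|_2^2=O(\log k)$. Since $\eta(M-J)/\log k\to\infty$, the third term of (3.6) decays faster than any power of $k$.

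Finally, $\log l\sim\log\log k_l$ and $k_{l+1}/k_l\to1$. Letting $\delta\downarrow0$ and $\alpha\uparrow\alpha_\infty$ proves (3.10) with $|u'(\tilde Q_k-Q^*)|$ in place of the norm. Finite nets of the sphere, with mesh tending to zero, give (3.10). □

**Remarks:**

1. For reconstructable $\Theta$, take $\mathcal S_k=\operatorname{span}K$ and $\varepsilon_k=0$. Excitation over all windows of a fixed length implies (3.9). Thus the hypotheses for the rate in [1, Theorem 4.2] are a special case.
2. Otherwise the excitation must extend to the working space. Section 5.1 verifies this for a class of feedback experiments.
3. Each update takes one forward pass through the stored data.

## 4 The Cost of Feedback

### 4.1 Measure of Error and Minimization Task

Fix $d\ge1$, $p\ge2$, $0<\alpha<\beta$ and $\sigma>0$. Fix a functional (2.1) with $g$ continuous on $[0,1]^d$. We consider sequences of problems with $k=MS$, $N\to\infty$ and $S/N\to\infty$, in either of two cases.

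- **Reconstructable case.** Here $\mathcal S=\mathcal P_N^1$, and $\Theta$ ranges over $\mathcal S^p$. Put $N_*=N$.
- **Hölder case.** Here $\Theta$ ranges over a fixed Hölder ball of smoothness $s>d/2$, centred at zero and of positive radius. The working space is $\mathcal S=\mathcal P_N^s$, with $N^{-s/d}=o(k^{-1/2})$. Put $N_*=k^{d/(2s+d)}$.

**Definition 4.1** An experiment is *admissible* if $w_i$ is $N(0,\sigma^2)$ and independent of $\mathcal F_{i-1}$, if $|\phi_i|^2\le p\beta$, and if (3.1) holds almost surely.

The minimax risk is

$$\mathcal R=\inf_{\hat T}\ \sup\ E\big(\hat T-T(\Theta)\big)^2,$$

where the supremum is over $\Theta$ and over admissible experiments. The estimator sees $(x_i,\phi_i,y_i)_{i\le k}$ and knows all the constants above. It is not told the feedback rule. Put

$$\rho=\frac{\beta-\alpha}{\beta+\alpha},\qquad M_*=\frac{\log N_*}{2\log(1/\rho)}.$$

The number $\rho$ is the classical optimal contraction factor of Richardson's iteration.

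### 4.2 A Coupling of Normal Variables

The following lemma lets us guarantee excitation on every sample path of the lower bound construction.

**Lemma 4.1** For every $\delta>0$ there are $\Delta>0$ and standard normal variables $Z^+,Z^-$ on one probability space such that

$$\Delta\le|Z^+-Z^-|\le(1+\delta)\Delta\quad\text{almost surely.}$$

**Proof** Let $\varphi$ be the standard normal density and let $\ell>0$. For $z\ge0$ put

$$f(z)=\sum_{i\ge0}(-1)^i\varphi(z+i\ell).$$

Then $f\ge0$ and $f(z)+f(z+\ell)=\varphi(z)$. Grouping terms into second differences gives

$$|f(z)-f(z+\ell)|\le\ell\int|\varphi''|.$$

Hence $f=\varphi(0)/2+O(\ell)$ uniformly on $[0,\ell]$.

For $z\ge0$, place mass $f(z+\ell)\,dz$ on each of the four ordered pairs $\pm(z,z+\ell)$ and $\pm(z+\ell,z)$. Both marginals have density $\varphi$ outside $(-\ell,\ell)$. Inside this interval they fall short by $f(|z|)$.

Match the remaining mass on $(-\ell,0)$ to that on $(0,\ell)$ by the increasing measure preserving map, and include the matched pairs in both orders. Both marginals are now standard normal. Exactly half of the remaining mass lies between any two matched points, so their distance is $\ell(1+O(\ell))$. All other pairs have distance $\ell$. Take $\ell$ small. □

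### 4.3 The Minimax Risk

**Theorem 4.1** In either case of Section 4.1, suppose $M/M_*\to\kappa$.

(i) If $1<\kappa\le\infty$, then

$$\mathcal R=(1+o(1))\,\frac{\sigma^2}{\alpha S(M-M_*)}.$$

(ii) If $0\le\kappa<1$, then

$$\mathcal R=k^{-1}N_*^{\,1-\kappa+o(1)}.$$

The corrected estimate (3.5) attains both.

**Proof** *Step 1: upper bounds.* In the reconstructable case, let $\hat\Theta$ be least squares in $\mathcal S^p$. In the Hölder case, use least squares in $(\mathcal P_{N'}^s)^p$ with $N'\asymp N_*$. This is a subspace of $\mathcal S^p$ for large $k$. By (3.3) and Section 2.1, in both cases we can choose $\Theta^\circ\in\mathcal S^p$ with

$$\varepsilon=o(k^{-1/2}),\qquad E\|\hat\Theta-\Theta^\circ\|_2^2=O(N_*/k),$$

uniformly over the class.

Take $\eta=J^{-1/3}/\beta$ and $\bar\eta=2/(\alpha+\beta)$. Theorems 2.1(a) and 3.1 give

$$\sqrt{\mathcal R}\le(\sigma+o(1))\sqrt{\mathcal V}+O\big(\rho^{M-J}\sqrt{N_*/k}\big),\qquad\mathcal V=\frac{1+O(J^{-1/3})}{\alpha SJ}.$$

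Note that $\rho^{2M_*}N_*=1$. For (i), take $J=M-\lceil M_*+\sqrt{M_*}\rceil$. Then $J\sim M-M_*\to\infty$, and the last term is $o(k^{-1/2})$. For (ii), take $J=1$. This gives $k\mathcal R=O(M+N_*\rho^{2M})$, as required.

For the lower bounds we construct two priors on each of many small cubes. We then choose the regressors so that the later windows carry no information about which prior is in force.

*Step 2: the priors.* Rescale so that $\sigma=1$. Fix a small $\delta>0$, which will tend to zero after $k\to\infty$. Constants may depend on $\delta$. Put

$$\alpha_1=\alpha+\delta,\qquad\rho_1=\frac{\beta-\alpha-2\delta}{\beta+\alpha},\qquad\gamma=\frac{1+\delta}{\rho_1}.$$

Divide $\Gamma$ into $\nu\asymp N_*^{1-\delta}$ congruent dyadic cubes, called cells. For large $k$, each cell is a union of cubes of the partition defining $\mathcal S$.

In the reconstructable case let $\psi=1$ on $\Gamma$. In the Hölder case let $\psi$ be smooth and supported in the interior of $\Gamma$, with $0\le\psi\le1$ and $\int\psi\ge1-\delta$. Let $\psi_l$ be its rescaled copy on cell $l$, extended by zero. Set

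$$\Theta=\sum_l\psi_lq_l,\qquad g_l=\nu\int\psi_lg\,dx,\qquad G=\frac1\nu\sum_l|g_l|^2.$$

Then $T(\Theta)=\nu^{-1}\sum g_l'q_l$, the $g_l$ are uniformly bounded, and $G\le1$. Continuity of $g$ gives $G\to(\int\psi)^2\ge(1-\delta)^2$.

Each cell has a type $h_l\in\{+1,-1\}$. Given the types, draw independently

$$q_l\sim N(h_lLg_l,\ c_0I),\qquad c_0=\delta\nu/k.$$

Write $M=M_1+M_2$. In Steps 6 and 7 we choose $L$ and $M_2$ so that

$$L^2\gamma^{2M_2}\le\nu^{1-\delta}/k. \tag{4.1}$$

In the Hölder case, the Hölder norm of $\Theta$ is $O(\nu^{s/d}\max|q_l|)$, and $\nu^{1+2s/d}/k\asymp k^{-\delta}$. So $\Theta$ leaves the ball with probability $O(\nu e^{-ck^\delta})$ for some $c>0$. We may clip any estimator to the bounded range of $T$ on the ball. Since $E\,T(\Theta)^4=O(1)$, the exceptional event then contributes $o(1/k)$ to its Bayes risk.

It therefore suffices, in both cases, to bound the Bayes risk from below for experiments that are admissible given all the $(h_l,q_l)$.

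*Step 3: the trajectory and the first $M_1$ windows.* Subdivide each of the $N$ cubes into $\lfloor(S/(pN))^{1/d}\rfloor^d$ congruent cubes. Their centres form a grid of $(1-o(1))S/p$ points. In every window, $x_i$ makes $p$ passes through this grid. The remaining steps use $\phi_i=0$.

Within a given cell and window, the regressor on pass $r$ is a single vector $f_r$. Riemann sums converge uniformly on the unit sphere of a finite dimensional polynomial space. Hence (3.1) holds for large $k$ provided that, in every cell and window,

$$(\alpha+\delta)I\le\frac1p\sum_{r=1}^pf_rf_r'\le(\beta-\delta)I. \tag{4.2}$$

In the first $M_1$ windows, let $f_r$ be $\sqrt{p\alpha_1}$ times the $r$th coordinate vector. This satisfies (4.2). In each cell these windows give

$$\sum_i\psi_l(x_i)^2\phi_i\phi_i'=\iota I,\qquad\iota\le\alpha_1M_1S/\nu. \tag{4.3}$$

Cells with $g_l=0$ keep these regressors throughout. Their data do not depend on their types.

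*Step 4: the last $M_2$ windows.* Treat the other cells separately, with independent randomization, and drop the index $l$ from $h_l$ and $q_l$. The *record* of a cell consists of its measurements and the auxiliary pairs introduced below. We maintain the following property.

> Under type $h$, the law of $q$ given the record is $N(\mu^h,\Sigma)$. Here $\mu^+,\mu^-,\Sigma$ are functions of the record alone.

Put $m=\mu^+-\mu^-$. After Step 3 the property holds with

$$\Sigma=(c_0^{-1}+\iota)^{-1}I,\qquad m=\frac{2Lg_l}{1+c_0\iota}.$$

Fix a two dimensional subspace containing $g_l$, and let $\perp$ denote rotation by a right angle in this plane. We use two operations.

A *blind measurement* has a regressor $\phi$ determined by the record and orthogonal to $m$. Given the record, the output is normal with the same mean and variance under both types. The Kalman update preserves the property and leaves $m$ unchanged.

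A *turn* takes no measurement. With $\Delta$ from Lemma 4.1, put

$$b=\Delta^{-1}\sqrt{\rho_1^{-2}-1}\;m^\perp.$$

Step 5 shows that $b'\Sigma^{-1}b<1$. Under type $h$, the feedback rule takes a fresh standard normal $\zeta$ and forms

$$Z^h=b'\Sigma^{-1}(q-\mu^h)+\sqrt{1-b'\Sigma^{-1}b}\;\zeta.$$

With further fresh randomness, it draws $Z^{-h}$ from its conditional law given $Z^h$ under the coupling of Lemma 4.1. The ordered pair $(Z^+,Z^-)$ is added to the record.

Given the previous record and the type, $Z^h$ is standard normal and has covariance $b$ with $q$. So the pair has the same conditional law under both types. The partner $Z^{-h}$ gives no further information about $q$. The property therefore persists, with

$$\mu^\pm\leftarrow\mu^\pm+bZ^\pm,\qquad\Sigma\leftarrow\Sigma-bb'.$$

The new difference is $m_{\rm new}=m+(Z^+-Z^-)b$. It lies in the fixed plane, and

$$\rho_1^{-1}\le|m_{\rm new}|/|m|\le\gamma. \tag{4.4}$$

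The cosine of its angle with $m$ is $|m|/|m_{\rm new}|\le\rho_1$.

Each of the last $M_2$ windows runs as follows, with $|f_r|^2=p(\alpha+\beta)/2$ for all $r$.

1. Make the first pass with $f_1$ parallel to $m^\perp$.
2. Make a turn.
3. Make the second pass with $f_2$ parallel to the new $m^\perp$.
4. Make the other passes along an orthogonal basis of the complement of the plane.

Every measurement is blind. The eigenvalues of $p^{-1}\sum f_rf_r'$ lie between $\frac12(\alpha+\beta)(1-\rho_1)$ and $\frac12(\alpha+\beta)(1+\rho_1)$, which is (4.2).

Both operations have transition laws that do not depend on the type. Hence *the likelihood ratio between the two types, for the complete record, equals that for the first $M_1$ windows.*

*Step 5: the turns are possible.* A turn lowers $\lambda_{\min}(\Sigma)$ by at most $|b|^2$. A measurement replaces its value $t$ by at least $t/(1+t|\phi|^2)$, and this function of $t\ge0$ is increasing and 1-Lipschitz. A cell receives at most $k/\nu$ measurements with nonzero regressor. By induction, as long as the right side is positive,

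$$\lambda_{\min}(\Sigma)\ge\Big(\frac1{c_0}+\frac{p\beta k}\nu\Big)^{-1}-\sum_{\text{past turns}}|b|^2.$$

The first term is a fixed positive multiple of $\nu/k$. By (4.4) and (4.1), the sum of $|b|^2$ over the past turns and the current one is $O(L^2\gamma^{2M_2})=o(\nu/k)$. For large $k$ we thus have $\lambda_{\min}(\Sigma)>|b|^2$ at every turn, as needed.

Given all the $(h_l,q_l)$, the function $\Theta$ is fixed. Each regressor then depends only on earlier outputs and on randomization independent of the noise. Also $|\phi_i|^2\le p\beta$. The experiment is therefore admissible.

*Step 6: the lower bound in (ii).* Take $M_1=0$ and $L^2=\nu^{1-\delta}\gamma^{-2M}/k$. Give all cells the same type $h$, chosen by a fair coin. By Step 4 the data are independent of $h$. So every estimator satisfies

$$E(\hat T-hLG)^2\ge L^2G^2,$$

whereas

$$E(T(\Theta)-hLG)^2=c_0G/\nu\le\delta/k.$$

Moreover,

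$$\frac{\log(kL^2)}{\log N_*}\to(1-\delta)^2-\kappa\frac{\log\gamma}{\log(1/\rho)}.$$

This limit is positive for small $\delta$, and tends to $1-\kappa$ as $\delta\downarrow0$. The triangle inequality in $L^2$ bounds the Bayes risk below by $(1-o(1))L^2G^2$. This proves (ii).

*Step 7: the lower bound in (i).* Take

$$L^2=\nu^\delta/k,\qquad M_2=\Big\lfloor\frac{(1-2\delta)\log\nu}{2\log\gamma}\Big\rfloor.$$

Then (4.1) holds, and $M_2\le M_*$ for large $k$. In particular $M_1S\asymp k$.

Draw $t$ from the prior of Theorem 2.1(c), with $t_0=\delta L$. Given $t$, draw the types independently with mean $t/L$. Then

$$E(T(\Theta)-tG)^2\le c_0G/\nu+O(L^2/\nu)\le(\delta+o(1))/k. \tag{4.5}$$

Let $P_\pm$ be the laws of the record of cell $l$ under the two types. Put $\bar P=(P_++P_-)/2$ and $\Lambda=\log(dP_+/dP_-)$. Given $t$, the record has density

$$1+(t/L)\tanh(\Lambda/2)$$

with respect to $\bar P$. Its Fisher information for $t$ is at most

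$$\frac{E_{\bar P}\Lambda^2}{4(1-\delta)L^2}.$$

By Step 4 and (4.3), $\Lambda$ is the log likelihood ratio between the laws $N(\pm Lg_l,(c_0+1/\iota)I)$. Under $P_\pm$ it is therefore $N(\pm D_l/2,D_l)$, where

$$D_l\le4L^2|g_l|^2\iota=O(\nu^{\delta-1}).$$

Thus $E_{\bar P}\Lambda^2=(1+o(1))D_l$, uniformly in $l$.

The records are independent given $t$. By (4.3), their total information is at most

$$(1+o(1))\frac{\alpha_1M_1SG}{1-\delta}.$$

The prior information is $\pi^2/(\delta L)^2=o(k)$. Apply Theorem 2.1(c) to $\hat T/G$, and then use (4.5). We obtain

$$\sqrt{E(\hat T-T(\Theta))^2}\ge(1-o(1))\sqrt{\frac{(1-\delta)G}{\alpha_1M_1S}}-\sqrt{\frac{\delta+o(1)}k}.$$

As $k\to\infty$ and then $\delta\downarrow0$, we have $G\to1$, $\alpha_1\to\alpha$ and $M_2/M_*\to1$. Since $\kappa>1$, also $M_1/(M-M_*)\to1$. This proves (i). □

**Remarks:**

1. If the inputs are required to be independent of the noise, the risk is asymptotic to $\sigma^2/(\alpha SM)$ for every $M$. Least squares attains this, since its conditional variance is at most $\sigma^2/(\alpha k)$ and its bias is $O(\varepsilon)$. Step 7 with $M_2=0$ gives the lower bound. In this sense feedback costs $M_*$ windows.
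2. In the Hölder case $M_*$ is a constant multiple of $\log k$. Windows of length $o(k/\log k)$, as in Theorem 3.2, give the open loop risk. Windows whose length is a sufficiently large multiple of $k/\log k$ make the worst case risk of every estimator larger by a power of $k$.
3. Such a loss also occurs under the sliding window condition of [1]. Any $2S$ consecutive times contain one of our windows and meet at most three. So our experiments are exciting over all such intervals, with constants $\alpha/2$ and $3\beta/2$.

## 5 Examples

### 5.1 Unknown Sampling Laws Chosen by Feedback

**Corollary 5.1** Let $\Theta$ be Hölder of smoothness $s>d/2$, and let $|\phi_i|$ be bounded by a constant. Suppose that, for some lag $\tau$, all $i>\tau$ and all bounded measurable $u$,

$$\alpha\|u\|_2^2\le E\big[(\phi_i'u(x_i))^2\mid\mathcal F_{i-\tau}\big]\le\beta\|u\|_2^2. \tag{5.1}$$

Take $M_k=\lceil\log^2k\rceil$ and $\mathcal S_k=\mathcal P_N^s$, with $N\asymp k^c$ and $d/(2s)<c<1$. Then (3.10) holds almost surely, with $\alpha_\infty\ge\alpha$.

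**Proof** We may take $\varepsilon_k=o(k^{-1/2})$. Along each residue class modulo $\tau$, the matrices

$$\Phi_i\Phi_i'-E[\Phi_i\Phi_i'\mid\mathcal F_{i-\tau}]$$

are martingale differences. Their norms and conditional second moments are $O(N)$.

Fix $\delta>0$. By Theorem 2.1(b), their sum over a window exceeds $\delta S$ in norm with probability $O(Ne^{-c'S/N})$, for some $c'>0$. This is summable over all windows and horizons. The first $\tau$ measurements affect $V_1$ by $O(N/S)=o(1)$. Hence $\liminf\alpha_k\ge\alpha$ and $\limsup\beta_k\le\beta$ almost surely, and Theorem 3.2 applies. □

For $\phi_i\equiv1$, condition (5.1) says that the conditional density of $x_i$ lies between $\alpha$ and $\beta$. This density may be unknown and may change at every step. No stationarity or time scale separation is needed.

### 5.2 Failure of Uncorrected Least Squares

Let $d=p=n=1$, $K=1$, $\phi_i=1$ and $\Theta(x)=x$. Sample $x_i$ independently with density $x+1/2$. Least squares converges to $7/12$, while $Q^*=1/2$. Corollary 5.1 applies to the corrected estimate.

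Enlarging the representation is not enough. Take $p=1$, $\phi_i=1$, $\Theta=0$, standard normal noise and $\mathcal S=\mathcal P_N^1$. Let $S=2N$, let $M$ be even, and group the cubes in pairs. In each of the first $M/2$ windows, visit every cube twice. In every later window, visit three times the cube of each pair whose first-half output sum was larger, and visit its partner once. The data are $(1/2,3/2)$-exciting.

The larger and smaller first-half sums have means $\pm\sqrt{M/\pi}$. The final sample counts are $5M/2$ and $3M/2$. The least squares estimate of $\int\Theta$ therefore has bias

$$\frac12\sqrt{\frac M\pi}\Big(\frac2{5M}-\frac2{3M}\Big)=-\frac2{15\sqrt{\pi M}}.$$

Its mean square error is at least $8N/(225\pi k)$, however many windows there are. Step 1 of the proof of Theorem 4.1 uses neither $p\ge2$ nor $S/N\to\infty$. It gives mean square error $O(1/k)$ for the corrected estimate when $M\ge2M_*$, uniformly for large $N$.

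## 6 Conclusion

A causal correction extends the convergence rate theorem of [1] to functions that are not reconstructable, provided that a sufficiently accurate working space is excited. For the two Gaussian problems of Section 4, the correction attains the asymptotic minimax risk above the threshold $M_*$ and the minimax exponent below it.

The lower bound concerns the general model (1.1), with at least two regressors and a feedback rule unknown to the estimator. We have not determined the risk for a known rule, for regressors restricted to ARX form, or at $M\sim M_*$. We also do not address the other assertion of [1, Theorem 4.2], on convergence without persistent excitation.
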